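# Latent Variables and Selection Bias in Linear Causal Models: An Inertia Criterion and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank cross-covariances are the classical evidence for latent variables, but selection bias produces the same rank constraints. We determine what a factor structure proves about a linear Gaussian causal model with arbitrary latent variables, feedback, and selection. Suppose that the cross-covariances of a set of observed variables have maximal rank $r$, and that this rank survives the deletion of any two variables. The covariance is then a diagonal matrix plus a unique matrix of rank $r$, with $k$ positive and $q$ negative eigenvalues. Our main result is a representation theorem: under rank-faithfulness, and with no assumption on the graph, all dependence among these variables passes through $k$ variables and $q$ linear relations of the model. For almost every factor covariance of inertia $(k,q)$, the least number of latent variables in a faithful explanation is exactly $k$, and the least number of selection mechanisms is exactly $\max\{q-k,0\}$. Selection is therefore detectable from such a covariance if and only if $q>k$, although no polynomial equation distinguishes the inertias. We also treat blocks of variables and log-concave selection, and give an $O(p^3)$ procedure for $p$ variables and a finite-sample guarantee.

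## I. Introduction

Since Spearman [1], a covariance matrix of the form
$$\Sigma=D+N,$$
with $D$ diagonal and $N$ of low rank, has been read as evidence of unobserved variables. Causal discovery algorithms follow this reading. They test submatrices of $\Sigma$ for rank deficiency and place latent variables where they find it [2]–[6].

At least three causal structures produce such a deficiency. A *confounder* is a hidden common cause of the observed variables. *Selection* keeps a sample according to a common effect of these variables. A *mediator* is a hidden variable that receives input from their sources and acts on all of them.

These explanations have different consequences. A confounder or a mediator is a quantity that one could measure or manipulate. Dependence created by selection belongs to the sampling process. We therefore ask two questions about an unknown causal graph. When does a factor structure prove that latent variables exist, and how many? And when does it prove that the sample was selected?

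### A. What Is Known

*Rank constraints.* The tetrad representation theorem [2] and trek separation [7] determine the generic rank of one covariance submatrix from the graph. Silva et al. [3] showed, for linear latent-variable models without selection, that four correlated variables satisfying all tetrad equations are separated by a single variable. Algorithms for higher ranks are proved correct under conditions on the graph, such as the existence of pure children [4]–[6]. The completion of $N$ from off-diagonal minors goes back to Albert [8], and the standard condition for its uniqueness is due to Anderson and Rubin [9].

*Selection bias.* Conditional independence methods allow both latent variables and selection [10], [11]. They cannot help when the observed variables satisfy no conditional independence, as in a factor model. The closest work to ours is that of Dai et al. [12], who extended rank constraints to linear selection and identified one-factor measurement models under selection. Selection creates low rank of its own: four independent variables under one linear selection satisfy the same tetrad equations as four indicators of one confounder.

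*Sign constraints.* Gaussian latent trees satisfy $\Sigma_{12}\Sigma_{13}\Sigma_{23}\ge0$ [13]. Marginalization subtracts a positive semidefinite term from a precision matrix [14]. Peng and Shen [15] show that conditioning on linear measurements contributes a term of the opposite sign, and they estimate the inertia of the combined correction. These results derive signs from a given generative structure.

### B. What Is Missing

*(G1) A common separator.* Trek separation gives a different separator for each submatrix. For $r\ge2$, the rank constraints of an $r$-factor model do not imply that $r$ variables separate the observations, even without selection.

*(G2) From signs to the graph.* A negative eigenvalue refutes a particular factor model. To establish selection, one must refute every faithful model without selection, with any number of latent variables. We know of no such criterion for general rank.

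*(G3) Limits.* To our knowledge, it has remained open which combinations of confounding and selection can be told apart from a factor covariance.

### C. Approach

*One graph for causation and selection (G1).* We treat structural equations and selection rules alike, as rows of a sparse matrix. The number of selection mechanisms is the excess of rows over columns.

*Differentiating the rank constraints (G1, G2).* A faithful rank constraint persists when any single coefficient changes. Its derivatives force each mechanism to be either common to all observed variables or private to one. This constructs a single separator for all the constraints.

*Counting by inertia (G2, G3).* Variables in the separator contribute positive eigenvalues, and relations contribute negative ones. A mediator contributes one of each, so it can replace a confounder together with a selection mechanism.

### D. Contributions

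1. *Decomposition* (Section II). Conditions on ranks alone imply a unique decomposition $D+N$ (Proposition 1).
2. *Representation theorem* (Section III). The inertia $(k,q)$ of $N$ gives the composition of a separator that must exist in the causal graph, and forces at least $q-k$ selection mechanisms (Theorem 1).
3. *Matching limits* (Section IV). The bounds on the numbers of latent variables and selection mechanisms are attained by acyclic models (Theorem 2).
4. *Extensions and computation* (Sections V–VI). We reduce log-concave selection to the Gaussian case, and compute the inertia from exact or sampled covariances.

### E. Scope

The graph is arbitrary, but the criterion applies only to sets of variables that show a factor pattern (Definition 2). We do not classify all graphs up to equality of their covariance models. The impossibility results concern the covariance. They apply to the whole distribution when it is Gaussian, whereas higher moments may reveal more in other cases.

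### F. Organization

Section II introduces the model. Section III states the representation theorem, and Section IV gives its limits. Sections V and VI treat non-Gaussian selection and computation, and Section VII concludes. The proofs are in the appendices.

## II. Model, Factor Patterns, and Hubs

### A. Notation

For a symmetric matrix $N$, $\operatorname{In}(N)$ is the pair of its numbers of positive and negative eigenvalues. We write $\|\cdot\|$ for the spectral norm and $e_v$ for a standard basis vector. Vectors indexed by a subset of coordinates are extended by zero when needed.

### B. Linear Causal Models with Selection

Let $V$ be a finite set of variables, of which $O\subseteq V$ are observed. They satisfy
$$x_v=\sum_{u\in\operatorname{pa}(v)}\lambda_{vu}x_u+\varepsilon_v,$$
with independent errors $\varepsilon_v\sim\mathcal N(0,\omega_v)$, $\omega_v>0$. Directed cycles are allowed, provided that the equations have a unique solution.

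There are also $s\ge0$ selection mechanisms. Mechanism $f$ has a set of parents and a vector $w_f$ supported on that set. A sample is kept with probability
$$\prod_f\exp\big(-\tfrac12(w_f^\top x-c_f)^2\big).$$
This is equivalent to conditioning on $s$ noisy linear measurements. Threshold rules are treated in Section V.

The structural equation of $v$ is also a *mechanism*, with vector $\omega_v^{-1/2}(e_v-\sum_u\lambda_{vu}e_u)$. Let $F$ be the set of all mechanisms, and let $W\in\mathbb R^{F\times V}$ have their vectors as rows. The selected population is Gaussian, and
$$\Sigma=(W^\top W)^{-1},\qquad s=|F|-|V|. \tag{1}$$

The *mechanism graph* $\Gamma$ is the bipartite graph that joins each mechanism to the variables it involves. Let $\mathcal W(\Gamma)$ be the set of matrices of full column rank supported on its edges.

**Definition 1 (Rank-faithfulness).** The model is *rank-faithful* if every inequality $\operatorname{rank}\Sigma_{X,Y}\le r$, with $X,Y\subseteq O$, that holds at $W$ holds throughout $\mathcal W(\Gamma)$.

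This is the usual assumption of rank-based discovery [5], [6]. The causal parameters fill an open subset of $\mathcal W(\Gamma)$, and minors of $\Sigma$ are rational in $W$. Hence almost every parameter is rank-faithful.

### C. Factor Patterns

Fix disjoint nonempty *blocks* $A_1,\dots,A_m\subseteq O$, with union $A$ and $p=|A|$. Write $\Sigma_A=\Sigma_{A,A}$. As a subscript, a set $J\subseteq[m]$ stands for $\bigcup_{j\in J}A_j$.

**Definition 2 (Factor pattern).** The blocks form a *factor pattern of order* $r\ge1$ if

- **(P)** $\operatorname{rank}\Sigma_{J,J^c}\le r$ for every $J\subseteq[m]$,

and at least one of the following holds:

- **(R1)** The blocks are singletons. After any two are deleted, the rest contain disjoint sets $J,J'$ with $\operatorname{rank}\Sigma_{J,J'}=r$.
- **(R2)** The blocks can be divided into four groups so that the cross-covariance of any two groups has rank $r$.

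For generic loadings, (R1) holds as soon as $p\ge2r+2$. This is the smallest $p$ for which (P) is a constraint. Condition (R2) allows arbitrary dependence inside the blocks.

Call a pair $(X,Y)$ of $r$-subsets of $A$ *admissible for $i$* if neither meets $A_i$ and no block meets both. Under (R1) or (R2), every $i$ has an admissible pair with $\Sigma_{X,Y}$ nonsingular.

**Proposition 1 (Decomposition).** For a factor pattern of order $r$, there is a unique symmetric matrix $N$ of rank at most $r$ such that $D=\Sigma_A-N$ is block diagonal. Its rank is $r$. For every admissible pair with $\Sigma_{X,Y}$ nonsingular,
$$N_{A_i,A_i}=\Sigma_{A_i,Y}\,\Sigma_{X,Y}^{-1}\,\Sigma_{X,A_i}. \tag{2}$$

We call $\operatorname{In}(N)$ the *inertia of the pattern*.

### D. Hubs

**Definition 3 (Hub).** A *hub* for the blocks is a pair of partitions, with empty parts allowed,
$$V=K\sqcup V_0\sqcup V_1\sqcup\dots\sqcup V_m,\qquad F=F_0\sqcup F_1\sqcup\dots\sqcup F_m,$$
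such that, for every $i\ge1$, $A_i\subseteq V_i\cup K$ and the mechanisms in $F_i$ involve only variables in $V_i\cup K$. Its *type* is
$$(k,q)=\big(|K|,\ |F_0|-|V_0|\big),$$
and its *order* is $k+q$.

The branches $(V_i,F_i)$ communicate only through the variables $K$ and the mechanisms $F_0$. The variables $V_0$ occur only in $F_0$, and eliminating them leaves $q$ linear relations. Full column rank of $W$ gives $q\ge0$.

The three structures of the introduction are the simplest examples.

| Structure | $K$ | $F_0$ | Type |
|---|---|---|---|
| Confounder: $h\to x_i$ | $\{h\}$ | empty | $(1,0)$ |
| Selection on independent $x_i$ | empty | the selection mechanism | $(0,1)$ |
| Mediator: $z_i\to h\to x_i$ and $z_i\to x_i$ | $\{h\}$ | the equation of $h$ | $(1,1)$ |

The mediator is a version of the spider graph of [7].

**Proposition 2 (Signs generated by a hub).** Suppose that $\Gamma$ has a hub of type $(k,q)$, and let $W\in\mathcal W(\Gamma)$. Then $\Sigma_A$ is a limit of matrices $D^\epsilon+N^\epsilon$ such that:

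- $D^\epsilon\succeq0$ is block diagonal, with zero rows on $K\cap A$;
- $N^\epsilon$ has at most $k$ positive and at most $q$ negative eigenvalues.

In particular, $\operatorname{rank}\Sigma_{J,J^c}\le k+q$ for all $J$.

The sign computation behind this proposition is the covariance counterpart of [15, Proposition 1].

## III. Identification of the Hub from the Inertia

### A. Main Result

**Theorem 1 (Representation theorem).** Suppose that the model is rank-faithful and that the blocks form a factor pattern of order $r$ and inertia $(k,q)$. Then:

- **(a)** The graph has a hub of order $r$ and none of smaller order. Every hub of order $r$ has type $(k,q)$.
- **(b)** $D\succeq0$. If $D\succ0$, the $k$ variables $K$ of such a hub lie outside $A$.
- **(c)** Some set of $r$ variables renders the blocks conditionally independent in the selected population if and only if $q=0$.
- **(d)** The model has at least $q-k$ selection mechanisms.

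The theorem assumes no measurement model, no pure children, and no bound on the number of latent variables. Observed variables may cause latent ones, and selection may act anywhere.

*Proof outline.* We attach to every variable and mechanism its vector of covariances with $x_A$, taken modulo the column space of $N$. Differentiating (P) shows that the vector of a mechanism, if nonzero, is supported on one block. The vectors of its variables are supported on the same block. This defines the branches. A second differentiation shows that a certain submatrix has independent rows, which bounds the order of the hub by $r$. Proposition 2 then determines its type. The details are in Appendix C.

### B. Consequences

For $r=1$, formula (2) gives $N_{11}=\Sigma_{12}\Sigma_{13}/\Sigma_{23}$. Parts (c) and (d) then extend the separation result of [3] to models with selection and feedback.

**Corollary 1 (Signed tetrads).** In a rank-faithful model, suppose that four observed variables have nonzero covariances and
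$$\Sigma_{12}\Sigma_{34}=\Sigma_{13}\Sigma_{24}=\Sigma_{14}\Sigma_{23}.$$
If $\Sigma_{12}\Sigma_{13}\Sigma_{23}>0$, a single variable renders the four conditionally independent. If $\Sigma_{12}\Sigma_{13}\Sigma_{23}<0$, no single variable does, and the sample is selected.

When $s=0$, formula (1) uses only second moments. Part (d) therefore gives an inequality constraint that does not require Gaussian errors.

**Corollary 2 (Models without selection).** In a rank-faithful linear model without selection, with uncorrelated errors of positive finite variance, every factor pattern satisfies $q\le k$.

**Remark 1 (Conditioning).** The proof uses only the representation (1). Conditioning on $Z\subseteq O\setminus A$ deletes the columns $Z$ of $W$. It preserves rank-faithfulness, because the conditional cross-covariance of $X$ and $Y$ has rank $\operatorname{rank}\Sigma_{X\cup Z,Y\cup Z}-|Z|$. Theorem 1 thus applies to conditional covariances, with (d) replaced by $s\ge q-k-|Z|$.

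## IV. Limits of Identification

Let $O=A$, $r=k+q\ge1$, and $E_{k,q}=\operatorname{diag}(I_k,-I_q)$. Assume either that the blocks are at least $2r+2$ singletons, or that they can be divided into four groups of at least $r$ variables each. Define
$$\mathcal F_{k,q}=\big\{D+LE_{k,q}L^\top\succ0:\ D\succ0\text{ block diagonal},\ L\in\mathbb R^{p\times r}\big\}.$$

**Theorem 2 (Exact limits).**

- **(a)** The polynomials that vanish on $\mathcal F_{k,q}$ depend on $(k,q)$ only through $k+q$.
- **(b)** For almost every $(D,L)$ in the definition of $\mathcal F_{k,q}$, consider all rank-faithful models with observed covariance $D+LE_{k,q}L^\top$. Their least number of latent variables is $k$. Their least number of selection mechanisms is $\max\{q-k,0\}$. Each minimum is attained by an acyclic model.

By (a), no equality constraint on the covariance separates confounding from selection in this family. This includes vanishing partial correlations, rank constraints, and the higher invariants of factor analysis [16].

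By (b), the inertia answers both questions of the introduction. Latent variables are necessary exactly when $k>0$, and selection is necessary exactly when $q>k$. In particular, a negative eigenvalue does not by itself prove selection: one confounder and one selection mechanism give the same covariance as one mediator.

**Remark 2 (Two deletions are needed).** The Anderson–Rubin condition [9] deletes only one variable. It identifies $N$, but it does not suffice for Theorem 1. The matrix $I_3-\frac14\mathbf 1\mathbf 1^\top$ satisfies it with inertia $(0,1)$. This matrix has no vanishing minor, so a complete acyclic graph on three variables generates it rank-faithfully without selection.

## V. Beyond Gaussian Selection

**Proposition 3 (Log-concave selection).** Suppose that a linear Gaussian model is sampled with probability $\pi(x_Y)$, where $Y\subseteq V$ and $\pi$ is log-concave with positive expectation. Then the selected covariance has the form (1), with $|Y|$ selection mechanisms whose parent set is $Y$.

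For example, suppose that a sample is kept when $s$ noisy linear scores exceed their thresholds. Include the scores in $V$ and take them as $Y$. If the covariance is rank-faithful to the resulting graph, Theorem 1 applies and gives $s\ge q-k$.

**Remark 3 (Other selection rules).** Some restriction on $\pi$ is needed to infer latent variables. Keeping both tails of a linear score increases its variance and imitates a confounder. The conclusion that $q>k$ excludes all rank-faithful linear models without selection needs no such restriction, by Corollary 2.

## VI. Computation

Condition (P) involves exponentially many submatrices, but they need not be examined separately.

**Proposition 4 (Exact covariance).** Let the blocks be singletons, and suppose that $\Sigma_A$ is not diagonal. Draw a diagonal matrix $T$ with independent standard normal entries, and let $\mathcal K=\ker(T\Sigma_A-\Sigma_AT)$. With probability one, the blocks satisfy (P) and (R1) for some $r$ if and only if every two coordinate functions are linearly independent on $\mathcal K$. In that case,
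$$r=\tfrac12(p-\dim\mathcal K),\qquad D_{aa}=\frac{(\Sigma_Ax)_a}{x_a}\quad\text{for any }x\in\mathcal K\text{ with }x_a\ne0.$$
The test and the inertia take $O(p^3)$ real arithmetic operations.

Now let $\hat\Sigma$ be the sample covariance of $n$ independent selected Gaussian samples, for a factor pattern of known order $r$. For each block, choose the admissible pair that maximizes $\sigma_{\min}(\hat\Sigma_{X,Y})$, by a search over at most $p^{2r}$ pairs. Form $\hat N$ from the off-diagonal blocks of $\hat\Sigma_A$ and the symmetrized plug-in version of (2).

Let $\nu$ be the smallest modulus of a nonzero eigenvalue of $N$, and put
$$\gamma=\min_i\ \max_{(X,Y)\text{ admissible for }i}\sigma_{\min}(\Sigma_{X,Y}),\qquad\kappa=\|\Sigma_A\|/\gamma.$$

**Proposition 5 (Sampled covariance).** There is an absolute constant $C$ such that, if $\eta\in(0,1)$ and
$$n\ge C\,\frac{\kappa^4\|\Sigma_A\|^2}{\min\{\nu,\|\Sigma_A\|\}^2}\,\big(p+\log(1/\eta)\big),$$
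then, with probability at least $1-\eta$, the $r$ eigenvalues of $\hat N$ of largest modulus consist of $k$ positive and $q$ negative ones.

## VII. Conclusion

A rank-faithful factor pattern comes from a single separator in the causal graph, and its inertia counts the variables and the relations in that separator. This determines, for generic factor covariances, the least number of latent variables and the least number of selection mechanisms. Two problems remain open. One is to combine overlapping hubs into a discovery algorithm for the whole graph. The other is to determine the least number of selection mechanisms for covariances without a factor pattern.

## Appendix A. Algebraic Tools

The first lemma is classical in the study of matrix families of bounded rank [17].

**Lemma 1.** Let $H(\tau)$ be a differentiable matrix function with $\operatorname{rank}H(\tau)\le\operatorname{rank}H(0)$ near $0$. If $a^\top H(0)=0$ and $H(0)b=0$, then $a^\top H'(0)b=0$.

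*Proof.* The rank is constant near $0$. Solving for the coordinates in the columns of a maximal nonsingular submatrix extends $b$ to a differentiable curve with $H(\tau)b(\tau)=0$. Differentiate at $0$ and multiply by $a^\top$. ∎

For a factor pattern, Proposition 1 gives $N=L\Phi L^\top$, with $L\in\mathbb R^{p\times r}$ and $\Phi$ nonsingular. Its proof does not use the next lemma. Let $\mathcal L$ be the column space of $L$, and put $\mathcal L_i=\mathcal L+\mathbb R^{A_i}$.

For disjoint $J,J'$ we have $\Sigma_{J,J'}=L_J\Phi L_{J'}^\top$. Hence, after any two blocks are deleted, the rest contain two disjoint sets of blocks on which $L$ has rank $r$.

**Lemma 2 (Splitting).**

1. $\mathcal L_i\cap\mathcal L_j=\mathcal L$ for $i\ne j$.
2. Let $y,y'\in\mathbb R^A\setminus\mathcal L$, possibly equal, and suppose that no $\mathcal L_i$ contains both. Then, for some $J\subseteq[m]$, the row submatrices $[L\ \,y]_J$ and $[L\ \,y']_{J^c}$ both have rank $r+1$.

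*Proof.* A vector of $\mathcal L$ supported on two blocks is zero, since $L$ has rank $r$ on the remaining blocks. This proves part 1.

*Part 2 under (R1).* The matroid union theorem [18, Ch. 42] says that two matroids on $A$, with rank functions $\rho_1,\rho_2$, have disjoint bases if and only if
$$|A\setminus X|+\rho_1(X)+\rho_2(X)\ge\rho_1(A)+\rho_2(A)\quad\text{for all }X\subseteq A.$$
Apply it to the row matroids of $[L\ \,y]$ and $[L\ \,y']$. The right side is $2r+2$, and the case $X=A$ is trivial.

If $A\setminus X=A_i$, both ranks are at least $r$. One of them is $r+1$, because $\mathcal L_i$ does not contain both vectors.

If $|A\setminus X|\ge2$, delete two elements of $A\setminus X$ and take two disjoint row bases of $L$ among the rest. At most $|A\setminus X|-2$ of their $2r$ elements lie outside $X$. Hence $2\operatorname{rank}L_X\ge2r+2-|A\setminus X|$, as required.

*Part 2 under (R2).* Let $G_1,\dots,G_4$ be the groups, on each of which $L$ has rank $r$. Say that a vector *fits* a set of coordinates if it agrees there with a vector of $\mathcal L$. Suppose that the conclusion fails. Then, for each pair of groups, either $y$ fits that pair or $y'$ fits the complementary pair.

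A vector of $\mathcal L$ is determined by its values on one group. Since $y\notin\mathcal L$, it fails to fit some pair, say $G_1\cup G_2$. So $y'$ fits $G_3\cup G_4$. Subtracting a vector of $\mathcal L$, assume that $y'$ vanishes there and is nonzero on, say, $G_1$.

Then $y'$ fits neither $G_1\cup G_3$ nor $G_1\cup G_4$. Hence $y$ fits $G_2\cup G_4$ and $G_2\cup G_3$, so modulo $\mathcal L$ it is supported on $G_1$. If $y'$ were also nonzero on $G_2$, then $y$ would likewise be supported on $G_2$ modulo $\mathcal L$. This would give $y\in\mathcal L$.

We may therefore take both vectors to be supported on $G_1$. By hypothesis, there are distinct blocks $A_i,A_j\subseteq G_1$ with $y_{A_i}\ne0$ and $y'_{A_j}\ne0$. The set consisting of $A_i$ and the blocks of $G_2$ satisfies the conclusion, a contradiction. ∎

## Appendix B. Proofs for Factor Patterns and Hubs

### Proof of Proposition 1

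Write $\Sigma$ for $\Sigma_A$. If a matrix $N$ has rank at most $r$ and its $r\times r$ submatrix $N_{X,Y}$ is nonsingular, then
$$N=N_{A,Y}N_{X,Y}^{-1}N_{X,A}. \tag{3}$$
This gives (2), uniqueness, and the rank. It remains to prove existence.

*Existence under (R1).* For $T=\operatorname{diag}(t)$, put $B(t)=T\Sigma-\Sigma T$. This is Lovász's skew-symmetric matrix [19] for the pairs $(e_a,\Sigma e_a)$. For $X\subseteq A$, we claim that
$$\max_t\operatorname{rank}B(t)_{X,X}=2\max_{J\subseteq X}\operatorname{rank}\Sigma_{J,X\setminus J}. \tag{4}$$
If $t$ is the indicator of $J$, the rank on the left is $2\operatorname{rank}\Sigma_{J,X\setminus J}$. Every principal Pfaffian of $B(t)$ is affine in each $t_a$, so a nonzero one is nonzero at some indicator vector. This proves (4).

Consequently, on an open set $\mathcal T$ of full measure, $B(t)$ has rank $2r$ and keeps this rank when any two indices are deleted. Let $\mathcal K_t=\ker B(t)$ for $t\in\mathcal T$. The columns outside $\{a,b\}$ span the column space, so $x\mapsto(x_a,x_b)$ maps $\mathcal K_t$ onto $\mathbb R^2$ whenever $a\ne b$.

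We have $\partial B/\partial t_a=e_a(\Sigma e_a)^\top-(\Sigma e_a)e_a^\top$. Lemma 1 gives
$$x_a(\Sigma x')_a=(\Sigma x)_a\,x'_a\qquad(x,x'\in\mathcal K_t).$$
Thus there is a unique number $d_a(t)$ with $(\Sigma x)_a=d_a(t)x_a$ on $\mathcal K_t$.

We show that $d_a$ is locally constant. For $b\ne a$, choose $x\in\mathcal K_t$ with $x_a=1$ and $x_b=0$. Then $(\Sigma x)_b=0$, so $x$ stays in the kernel when $t_b$ changes. Hence $d_a$ does not change with $t_b$. Since $B(t+c\mathbf 1)=B(t)$, it does not change locally with $t_a$ either.

Fix a ball in $\mathcal T$ on which $D=\operatorname{diag}(d_a)$ is constant. Write $N=\Sigma-D=L\Phi L^\top$, with $L$ of full column rank $r'$ and $\Phi$ nonsingular. We have $B(t)=TN-NT$ and $N\mathcal K_t=0$. Therefore
$$\mathcal K_t=\{x:\ L^\top x=L^\top Tx=0\},$$
and $[L\ \ TL]$ has rank $2r$ throughout the ball.

Suppose that $Lc+TLc'=0$. Lemma 1 gives $x_a(Lc')_a=0$ for all $a$ and all $x\in\mathcal K_t$. So $Lc'=0$, and then $c=c'=0$. The $2r'$ columns are independent, which proves $r'=r$.

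*Existence under (R2).* By (P), the column space of $\Sigma_{G_i,G_j}$ is the same for all $j\ne i$. Let $U_i$ be an orthonormal basis of it. Then $\Sigma_{G_i,G_j}=U_iS_{ij}U_j^\top$, with $S_{ij}=S_{ji}^\top$ nonsingular.

For $\{j,h,l\}=\{2,3,4\}$, apply (P) to the rows $G_1\cup G_h$ and the columns $G_j\cup G_l$. This gives $S_{1j}S_{hj}^{-1}=S_{1l}S_{hl}^{-1}$. Hence the matrices
$$\Phi_{jh}=S_{1j}S_{hj}^{-1}S_{h1}$$
satisfy $\Phi_{jh}=\Phi_{lh}$. They also satisfy $\Phi_{jh}^\top=\Phi_{hj}$, and so $\Phi_{hj}=\Phi_{hl}$. All six are therefore equal to one symmetric matrix $\Phi$.

Put $L_{G_1}=U_1$ and $L_{G_j}=U_jS_{j1}\Phi^{-1}$ for $j\ge2$. Since $S_{hj}=S_{h1}\Phi^{-1}S_{1j}$, the matrix $N=L\Phi L^\top$ agrees with $\Sigma$ between distinct groups.

Finally, let $A_i\ne A_j$ lie in the same group. Choose $r$-sets $X,Y$ in two other groups with $\Sigma_{X,Y}$ nonsingular. By (P),
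$$\Sigma_{A_i,A_j}=\Sigma_{A_i,Y}\Sigma_{X,Y}^{-1}\Sigma_{X,A_j}.$$
By (3), this equals $N_{A_i,A_j}$. ∎

### Proof of Proposition 2

The columns $V_0$ of $W$ vanish outside $F_0$, so $W_{F_0,V_0}$ has full column rank. Let $\Pi$ be the projector onto the orthogonal complement of its column space. It has rank $q$.

Put $U=V_1\cup\dots\cup V_m$. By the Schur complement formula, the marginal precision of $x_{U\cup K}$ is
$$\sum_{i\ge1}W_{F_i,U\cup K}^\top W_{F_i,U\cup K}+W_{F_0,U\cup K}^\top\Pi W_{F_0,U\cup K}.$$
Its principal submatrix on $U$ is $R+R_0$. Here $R\succeq0$ is block diagonal with respect to the $V_i$, and $R_0\succeq0$ has rank at most $q$.

Add $\epsilon I$ to this submatrix. The covariance of $x_U$ given $x_K$ becomes
$$(R+\epsilon I+R_0)^{-1}=(R+\epsilon I)^{-1}-N_-,$$
where $N_-\succeq0$ has rank at most $q$, by the Woodbury identity. The unconditional covariance is this matrix, padded with zeros on $K$, plus the covariance $N_+$ of the conditional mean. The matrix $N_+\succeq0$ has rank at most $k$.

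Let $D^\epsilon$ and $N^\epsilon$ be the restrictions to $A$ of the padded matrices $(R+\epsilon I)^{-1}$ and $N_+-N_-$. They have the stated properties, and their sum tends to $\Sigma_A$ as $\epsilon\downarrow0$. ∎

## Appendix C. Proof of the Representation Theorem

Call the elements of $V\sqcup F$ *nodes*. Two nodes are *linked* if they are adjacent in $\Gamma$. Every mechanism is also linked to itself. Consider the nonsingular symmetric matrix
$$M(W)=\begin{pmatrix}0&W^\top\\ W&-I\end{pmatrix},$$
indexed by the nodes. For $\alpha\in\mathbb R^A$,
$$M^{-1}\alpha=(\Sigma\alpha,\ W\Sigma\alpha).$$

*Step 0: a generic parameter.* The existence of a hub depends only on the graph. In Steps 1–3 we therefore take $W\in\mathcal W(\Gamma)$ at which every submatrix of $M$ and of $\Sigma$ has its largest possible rank. Almost every $W$ qualifies. By rank-faithfulness, the observed ranks at $W$ equal those at the true parameter. So the blocks still form a factor pattern of order $r$, and $\Sigma_A=D+L\Phi L^\top$.

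For a node $u$, let $y_u=(M^{-1})_{A,u}$. Thus $y_v=\Sigma_{A,v}$ for a variable, and $y_f=\Sigma_{A,V}w_f$ for a mechanism. Define
$$P=\{u:\ y_u\notin\mathcal L\},\qquad Q=A\cup\{u:\ u\text{ is linked to a node of }P\}.$$
Say that $u\in P$ has *label* $i$ if $y_u\in\mathcal L_i$. By Lemma 2, a node has at most one label.

*Step 1: linked nodes of $P$ have a common label.* Let $f\in P$ be a mechanism, and let $u\in P$ be linked to it. Suppose that they have no common label. Apply Lemma 2 to $y_f$ and $y_u$. We obtain $J$ and vectors $a,b$, supported on the blocks $J$ and $J^c$ respectively, with
$$L^\top a=L^\top b=0,\qquad a^\top y_f\ne0,\qquad b^\top y_u\ne0.$$
Both $L_J$ and $L_{J^c}$ have rank $r$. Hence $\Sigma_{J,J^c}$ has its largest possible rank $r$, and $a,b$ lie in its left and right kernels.

Scaling the row $w_f$ changes $\Sigma_A$ at rate $-2y_fy_f^\top$. Lemma 1 gives $(a^\top y_f)(b^\top y_f)=0$, so $b^\top y_f=0$. This is a contradiction if $u=f$.

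Otherwise $u$ is a variable adjacent to $f$. Varying $W_{fu}$ changes $\Sigma_A$ at rate $-(y_fy_u^\top+y_uy_f^\top)$. Lemma 1 gives
$$(a^\top y_f)(b^\top y_u)+(a^\top y_u)(b^\top y_f)=0.$$
The second term vanishes and the first does not, again a contradiction.

Also, a variable $v\in A_i\cap P$ has label $i$, because $y_v=De_v+Ne_v$. Hence every node of $P\cap Q$ has a label.

*Step 2: $|Q|-|P|\le r$.* Let $H=M_{Q\setminus A,\,P}$. For $\alpha\in\ker L^\top$, the vector $\phi=M^{-1}\alpha$ has entries $\phi_u=y_u^\top\alpha$. It is supported on $P$, and $M\phi=\alpha$ vanishes outside $A$. So $\phi\in\ker H$.

These vectors form a space $\mathcal Z$ of dimension $p-r$. For every $u\in P$, some $\phi\in\mathcal Z$ has $\phi_u\ne0$.

We show that $H$ has independent rows. Let $\psi$ be supported on $Q\setminus A$, with $\psi^\top H=0$. Keep $P$ and $Q$ fixed and vary one coefficient $W_{fv}$. Since $H$ has its largest possible rank, Lemma 1 gives
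$$\psi_f\phi_v+\psi_v\phi_f=0\qquad\text{for every edge }fv\text{ and every }\phi\in\mathcal Z. \tag{5}$$

First let $f\in P$ be a mechanism. The equations $(M\phi)_f=0$ and $(\psi^\top M)_f=0$ read
$$\sum_vW_{fv}\phi_v=\phi_f,\qquad\sum_vW_{fv}\psi_v=\psi_f.$$
Multiplying (5) by $W_{fv}$ and summing over $v$ gives $2\psi_f\phi_f=0$. Hence $\psi_f=0$. Then (5) gives $\psi_v=0$ for every variable adjacent to $f$.

Next let $f\notin P$ be adjacent to a variable $v\in P$. Then $\phi_f=0$ for all $\phi\in\mathcal Z$, and (5) gives $\psi_f=0$.

These cases cover every node linked to $P$, so $\psi=0$. Therefore
$$|Q|-p=\operatorname{rank}H=|P|-\dim\ker H\le|P|-(p-r),$$
which is the claim.

*Step 3: the hub.* Put
$$K=V\cap(Q\setminus P),\qquad F_0=F\cap(Q\setminus P),\qquad V_0=P\setminus Q.$$
The set $V_0$ contains only variables, since mechanisms are linked to themselves. Assign each node of $P\cap Q$ to the branch given by its label. Assign every node outside $P\cup Q$ to branch $1$.

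A variable of $A_i$ lies in $Q$, so it belongs to $K$ or has label $i$. If a mechanism $f$ lies in $P$, its variables lie in $Q$. By Step 1, each belongs to $K$ or has the label of $f$. If $f\notin P\cup Q$, none of its variables lies in $P$, so each belongs to $K$ or to branch $1$.

We have constructed a hub. By Step 2, its order is
$$|K|+|F_0|-|V_0|=|Q|-|P|\le r.$$
By Proposition 2, no hub has order less than $r$.

*Step 4: the type.* Return to the true parameter, and take any hub of order $r$, of type $(k',q')$. Let $D^\epsilon+N^\epsilon\to\Sigma_A$ be as in Proposition 2.

The off-diagonal blocks of $N^\epsilon$ converge to those of $\Sigma_A$, and $\operatorname{rank}N^\epsilon\le r$. Formulas (2) and (3) show that $N^\epsilon\to N$. The numbers of positive and negative eigenvalues cannot increase in the limit, so $k\le k'$ and $q\le q'$. Since both pairs sum to $r$, they are equal. This proves (a).

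Moreover $D^\epsilon\to D$. Hence $D\succeq0$, with zero rows on $K\cap A$, which proves (b).

*Step 5: conditional independence.* If $q=0$, then $R_0=0$ in the proof of Proposition 2. The branches are then independent given the $r$ variables $K$.

Conversely, suppose that a set $K'$ of $r$ variables renders the blocks independent. Then $\Sigma_{A,K'}\Sigma_{K',K'}^{-1}\Sigma_{K',A}$ is positive semidefinite, has rank at most $r$, and agrees with $\Sigma_A$ off the diagonal blocks. By uniqueness it equals $N$, so $q=0$. This proves (c).

*Step 6: the number of selection mechanisms.* We claim that $|F_i|\ge|V_i|$ for every $i\ge1$ in a hub of order $r$.

Otherwise, an invertible linear change of the variables $V_i$ makes one column of $W_{F_i,V_i}$ vanish. This does not change the covariance of the blocks other than $A_i$. Move that variable to $V_0$ and replace $A_i$ by the empty set. The transformed matrix has the zero pattern of a hub of order $r-1$.

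The proof of Proposition 2 uses only this zero pattern and full column rank. So all cross-covariances between disjoint sets of the remaining blocks have rank at most $r-1$. This contradicts the existence of a nonsingular admissible pair for $i$.

Finally, (1) gives
$$s=|F|-|V|=q-k+\sum_{i\ge1}\big(|F_i|-|V_i|\big)\ge q-k,$$
which proves (d). ∎

## Appendix D. Proof of the Limits of Identification

*Part (a).* The allowed pairs $(D,L)$ form a nonempty open set. A polynomial $g$ therefore vanishes on $\mathcal F_{k,q}$ if and only if $g(D+LE_{k,q}L^\top)$ is the zero polynomial in $(D,L)$. Multiplying the last $q$ columns of $L$ by $\sqrt{-1}$ shows that this is equivalent to $g(D+LL^\top)\equiv0$.

*Part (b): lower bounds.* Put $S=D+LE_{k,q}L^\top$. For almost every $(D,L)$, every $r\times r$ minor of $L$ is nonzero, and every vanishing minor of $S$ vanishes on all of $\mathcal F_{k,q}$. Fix such a pair. The blocks form a factor pattern of inertia $(k,q)$, so Theorem 1(b) and (d) give the lower bounds.

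*Part (b): faithfulness.* Any model that generates $S$ and has a hub of type $(k,q)$ is rank-faithful. Indeed, a minor that vanishes at $S$ is the zero polynomial in $(D,L)$. It therefore vanishes at every matrix $D^\epsilon+N^\epsilon$ of Proposition 2, and hence at every covariance generated by the graph. It remains to construct two such models.

*A model with $k$ latent variables.* Split $L=[L_+\ \ L_-]$ according to $E_{k,q}$. Take $k$ independent latent sources pointing to all observed variables, and a complete acyclic graph inside each block. By the Cholesky factorization of the blocks of $D$, this graph generates $S_+=D+L_+L_+^\top$.

Since $S=S_+-L_-L_-^\top\succ0$, the matrix $S^{-1}-S_+^{-1}$ is positive semidefinite of rank $q$. Write it as a sum of $q$ matrices $w_fw_f^\top$, and use these as selection mechanisms on the observed variables. The selected covariance is $S$. The sources and the selection mechanisms form a hub of type $(k,q)$.

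*A model with $\max\{q-k,0\}$ selection mechanisms.* Choose $\epsilon>0$ such that $D'=D-\epsilon I$ and $S-\epsilon I$ are positive definite. Put
$$S'=D'^{-1/2}(S-\epsilon I)D'^{-1/2}.$$
By Sylvester's law of inertia, $S'$ has $k$ eigenvalues above $1$ and $q$ eigenvalues in $(0,1)$. The others equal $1$. Pair $\min\{k,q\}$ eigenvectors of the first kind with eigenvectors of the second kind. This decomposes $\mathbb R^p$ orthogonally into invariant planes, $|k-q|$ invariant lines, and the eigenspace of $1$.

Let $z\sim\mathcal N(0,I_p)$ be latent. We build $z'=z+\sum_jb_jh_j$, using independent errors, as follows.

- **A plane.** The form $S'-I$ is indefinite on it, so it has an orthonormal basis $(a,b)$ with $a^\top S'a=1$. Put $\beta=a^\top S'b$ and $\theta=b^\top S'b$, so that $\theta>\beta^2$. Introduce the mediator
$$h=(\beta a-b)^\top z+\varepsilon,\qquad\operatorname{Var}\varepsilon=\theta-\beta^2,$$
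with loading vector $b$. Then $a^\top z'=a^\top z$ and $b^\top z'=\beta\,a^\top z+\varepsilon$, which have the required covariance.
- **A line with unit vector $b$ and eigenvalue $\theta>1$.** Introduce a source $h\sim\mathcal N(0,\theta-1)$ with loading vector $b$.
- **A line with unit vector $b$ and eigenvalue $\theta<1$.** Introduce a selection mechanism on $z$ with vector $(\theta^{-1}-1)^{1/2}b$.

These operations act on independent components of $z$, so the selected covariance of $z'$ is $S'$. Set
$$x_A=D'^{1/2}z'+\varepsilon',\qquad\varepsilon'\sim\mathcal N(0,\epsilon I).$$
Its covariance is $S$. The parents of an observed variable are the $h_j$ and the coordinates of $z$ in its own block.

This model is acyclic and has $\max\{q-k,0\}$ selection mechanisms. Let $K$ consist of the $k$ variables $h_j$. Let $F_0$ consist of the equations of the mediators and the selection mechanisms, which number $q$ in total. Assign the equations of the source variables $h_j$ to branch $1$. This is a hub of type $(k,q)$. ∎

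## Appendix E. Proofs for Log-Concave Selection and Computation

### Proof of Proposition 3

Let $\Sigma^0$ be the covariance before selection, and let $C\succ0$ be the selected covariance of $x_Y$. The Brascamp–Lieb inequality [20] says that multiplying a Gaussian density by a log-concave function and normalizing cannot increase its covariance. Hence
$$R=C^{-1}-(\Sigma^0_{Y,Y})^{-1}\succeq0.$$
Write $R$ as a sum of $|Y|$ matrices $w_fw_f^\top$, some possibly zero. The corresponding Gaussian selection also gives $x_Y$ the covariance $C$.

Neither selection changes the conditional law of $x$ given $x_Y$. This law has a linear mean and a constant covariance. By the law of total covariance, the two selected covariances of $x$ agree. The last step is the Pearson–Lawley selection formula [21]. ∎

### Proof of Proposition 4

With probability one, the draw attains the maximum in (4) for every $X$. Let $2r$ be the rank of $B=T\Sigma_A-\Sigma_AT$. By (4), this $r$ is the only order for which (P) and (R1) can both hold, and they hold exactly when deleting any two indices preserves the rank of $B$.

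Since $B$ is skew-symmetric, $B_{X,X}$ has the rank of $B$ if and only if the columns $X$ span its column space. For $X=A\setminus\{a,b\}$, this says that $x_a$ and $x_b$ are independent on the kernel.

The formula for $D$ was obtained in the proof of Proposition 1. Computing the kernel, testing all pairs, and finding the inertia by symmetric elimination each take $O(p^3)$ operations. ∎

### Proof of Proposition 5

Put $\sigma=\|\Sigma_A\|$ and $\delta=\|\hat\Sigma_A-\Sigma_A\|$, and note that $\kappa\ge1$. For Gaussian samples with $n\ge p+\log(1/\eta)$, we have
$$\delta\le C'\sigma\sqrt{\big(p+\log(1/\eta)\big)/n}$$
with probability at least $1-\eta$ [22, Sec. 4.7]. For $C$ large enough, this gives
$$\delta\le\frac{\min\{\nu,\sigma\}}{20\kappa^2}\le\frac\gamma4.$$

Every chosen pair then satisfies $\sigma_{\min}(\hat\Sigma_{X,Y})\ge3\gamma/4$ and $\sigma_{\min}(\Sigma_{X,Y})\ge\gamma/2$. Also $\|\hat\Sigma_A\|\le5\sigma/4$. Replacing the three factors in (2) one at a time bounds the error of each diagonal block by
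$$\delta\cdot\frac4{3\gamma}\cdot\frac{5\sigma}4+\sigma\cdot\frac{8\delta}{3\gamma^2}\cdot\frac{5\sigma}4+\sigma\cdot\frac2\gamma\cdot\delta\le7\kappa^2\delta.$$
The error off the diagonal blocks has norm at most $2\delta$. Hence $\|\hat N-N\|\le9\kappa^2\delta<\nu/2$, and Weyl's inequality completes the proof. ∎

## References

[1] C. Spearman, "'General intelligence,' objectively determined and measured," *Amer. J. Psychol.*, vol. 15, 1904.

[2] P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

[3] R. Silva, R. Scheines, C. Glymour, and P. Spirtes, "Learning the structure of linear latent variable models," *J. Mach. Learn. Res.*, vol. 7, 2006.

[4] E. Kummerfeld, J. Ramsey, R. Yang, P. Spirtes, and R. Scheines, "Causal clustering for 2-factor measurement models," in *ECML PKDD*, 2014.

[5] B. Huang, C. J. H. Low, F. Xie, C. Glymour, and K. Zhang, "Latent hierarchical causal structure discovery with rank constraints," in *NeurIPS*, 2022. arXiv:2210.01798.

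[6] X. Dong et al., "A versatile causal discovery framework to allow causally-related hidden variables," in *ICLR*, 2024.

[7] S. Sullivant, K. Talaska, and J. Draisma, "Trek separation for Gaussian graphical models," *Ann. Statist.*, vol. 38, 2010.

[8] A. A. Albert, "The matrices of factor analysis," *Proc. Natl. Acad. Sci. USA*, vol. 30, 1944.

[9] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," in *Proc. Third Berkeley Symp.*, vol. 5, 1956.

[10] P. Spirtes, C. Meek, and T. Richardson, "Causal inference in the presence of latent variables and selection bias," in *UAI*, 1995. arXiv:1302.4983.

[11] T. Richardson and P. Spirtes, "Ancestral graph Markov models," *Ann. Statist.*, vol. 30, 2002.

[12] H. Dai et al., "Latent variable causal discovery under selection bias," in *ICML*, 2025. arXiv:2512.11219.

[13] N. Shiers, P. Zwiernik, J. A. D. Aston, and J. Q. Smith, "The correlation space of Gaussian latent tree models and model selection without fitting," *Biometrika*, vol. 103, 2016.

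[14] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, vol. 40, 2012.

[15] C. Peng and X. Shen, "Robust latent variable graphical models: Exact recovery and fundamental limits," arXiv preprint, October 2026.

[16] M. Drton, B. Sturmfels, and S. Sullivant, "Algebraic factor analysis: Tetrads, pentads and beyond," *Probab. Theory Related Fields*, vol. 138, 2007.

[17] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] L. Lovász, "On determinants, matchings, and random algorithms," in *Fundamentals of Computation Theory*, 1979.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

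[21] D. N. Lawley, "A note on Karl Pearson's selection formulae," *Proc. Roy. Soc. Edinburgh A*, vol. 62, 1943.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
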